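# Sharp Limits on Identification and Estimation of Treatment Effects from Network Data with Latently Confounded Social Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exposure level such as "$z$ treated neighbors" is attained only by units with at least $z$ ties. Liu (2026) identifies population effects at such levels when ties are unconfounded given observed covariates. We determine how large $z$ can be when ties and outcomes share latent causes. Units have i.i.d. attributes and bounded outcomes, ties are independent given attributes, treatment probabilities are known, and expected degrees are at least a known $a$.

Take $N$ units in one network or in groups of at least polylogarithmic size. Let $a\ge1$ be at most polylogarithmic, and cap link probabilities at a suitable polylogarithmic factor over group size. Then the minimax error passes from zero to that of ignoring the data at
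$$z^*=\min_{0<\phi<\pi/2}\Big\{\frac{\pi a}{2\phi}+\frac{\log N}{2\pi}\tan\phi\Big\},$$
which lies between $a+\frac2\pi\sqrt{a\log N}$ and $a+\sqrt{a\log N}$. Below $z^*$, explicit degree weights are consistent without a formation model, provided that units with enough ties attain the level with probability $N^{-o(1)}$. Above $z^*$, every estimator fails even if the formation model is known. We also find the thresholds for unlimited numbers of groups and for one network with bounded expected degrees.

*Keywords:* Causal Inference, Interference, Latent Homophily, Minimax Lower Bounds, Network Formation

## 1 Introduction

In a network, the exposure a unit can receive is limited by the ties it has. A resident with two friends cannot have three friends who adopt a technology. Methods that condition on the realized network therefore estimate the effect of a high exposure among well-connected units only (Forastiere et al., 2021). Liu (2026) recovers the effect for the whole population by averaging the propensity score over the formation of the network. Under full support, that score is positive at every level the group size permits.

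The price is that observed covariates must explain all dependence between ties and outcomes. For large groups, Liu suggests relaxing this by plugging estimated latent attributes into the score, and leaves the suggestion unproved. We ask how much of the population estimand any method can recover once these attributes are latent.

The answer takes the form of a *horizon*. Levels that need fewer ties than the horizon can be estimated, and levels that need more cannot. We assume throughout i.i.d. units, bounded outcomes, conditionally independent ties, known treatment probabilities, and a known lower bound $a$ on expected degrees.

Our main result, Proposition 1, gives the horizon in closed form for large groups or a single network with at most polylogarithmic expected degrees. It is about $\sqrt{a\log N}$ when $a\ll\log N$, and about $a+\frac2\pi\sqrt{a\log N}$ when $a\gg\log N$. The positive half needs an overlap condition among units with enough ties, and the negative half does not. The obstruction is that a vanishing fraction of sociable units can cancel everything the data reveal about the others. This happens even when all latent attributes can be estimated uniformly consistently.

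Two further results cover the regimes that Liu analyzes formally, with the count exposure and treatment probabilities bounded away from zero and one. With unlimited groups of size $m$ and $a$ proportional to $m$, the horizon is asymptotically $\sqrt{am}$. In one network with expected degrees in a fixed interval $[a,b]$, it is $\sqrt{a/b}\,\log N/\log\log N$.

The problem belongs to the literature on latent homophily (Shalizi and Thomas, 2011; McFowland and Shalizi, 2023) and on interference in random graphs (Li and Wager, 2022). Kandiros et al. (2026) develop minimax theory for experiments on a fixed network, where confounding of ties does not arise.

Our methods are closer to work on unseen species. Weights that oscillate with a count go back to Good and Toulmin (1956). Wu and Yang (2019) build such weights from Chebyshev polynomials, and Polyanskiy and Wu (2019) use complex analysis to pair them with two-point lower bounds. We follow that general strategy. Beyhum et al. (2026) estimate average effects in panels without estimating individual effects. The closest statistical result is that of Ali (2026), who finds the minimax exponent for a mean latent proportion under Poisson intensities in $[a,b]$, an independent-data analogue of our case $z=1$.

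Here $z$ grows, and the question is when consistency is lost. Our two further results reduce it to the theory of incomplete polynomials (Lorentz, 1977; Saff and Varga, 1979; von Golitschek, 1980). In the main result, sampling noise takes the place of the bound on polynomial degree. To our knowledge, the resulting threshold and the two constructions that establish it are new.

Section 2 gives an example and Section 3 the framework. Section 4 presents the main result, Section 5 the other two regimes, and Section 6 concludes. Proofs are in the Appendix.

## 2 A Motivating Example

Take groups of four, as in Liu's Monte Carlo design. Each unit has a latent probability $x\in[1/4,1]$ of being tied to a randomly drawn member of its group, so its degree is $\mathrm{Bin}(3,x)$. Its outcomes may depend on $x$ in any way.

Consider first the level "one treated neighbor." Weighting by the network-conditional score counts a unit of type $x$ with expected weight $1-(1-x)^3$, which can fall short of one by $27/64$. Now multiply the contributions of units with one, two and three ties by $728/365$, $176/365$ and $392/365$. The expected weight becomes
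$$1-\tfrac{27}{365}(4y^3-3y),\qquad y=(5-8x)/3\in[-1,1].$$
This is within $27/365\approx0.074$ of one for every type, and no type had to be estimated.

Consider next the level "three treated neighbors." Let $U_i=1/2$ with probability $8/9$ and $U_i=1$ otherwise, and link $i$ and $j$ with probability $U_iU_j$. The rare type is eight times as likely to have three ties, so the two types are equally frequent among units that attain the level. Give them outcomes $+1$ and $-1$, and the population mean is $7/9$. Reverse the signs, and it is $-7/9$. The data have the same distribution in both cases (Lemma 2 below). Our results locate the boundary between these two situations.

## 3 Setup

### 3.1 Notation and assumptions

There are $G\ge1$ groups of size $m$, with undirected ties $W_{ij}$ inside groups. Write $N=Gm$, $M=m-1$ and $L=\log N$. Unit $i$ has observed covariates $X_i$, latent attributes $U_i$ of any dimension, a binary treatment $D_i$, degree $\deg_i$, and potential outcomes $Y_i(\cdot)$. Put $V_i=(X_i,U_i)$. Constants $C,c_0>0$ may change from line to line and depend only on quantities declared fixed.

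**Assumption 1 (Latent dyadic link formation).**

(a) The triples $(X_i,U_i,Y_i(\cdot))$ are i.i.d., and $|Y_i(\cdot)|\le1$.

(b) Given all triples, ties are independent with probabilities $p(V_i,V_j)\le B/M$, for a symmetric function $p$.

(c) The expected degree $\lambda(V_i)=M\,\mathbb E[p(V_i,V_j)\mid V_i]$ is at least $a$.

**Assumption 2 (Known treatment assignment).** Given all triples and ties, the $D_i$ are independent with known probabilities $e(X_i)$.

**Assumption 3 (A level that needs $z$ ties).** The exposure $T_i$ is a known function of $D_i$ and of the numbers of treated and untreated neighbors, and $Y_i=Y_i(T_i)$. For the level $t$ of interest, $T_i=t$ implies $\deg_i\ge z$, where $z\ge1$ is an integer.

Treatment is thus unconfounded given the network. Liu's joint unconfoundedness of treatment and ties holds given $(\mathbf X,\mathbf U)$, but need not hold given $\mathbf X$.

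### 3.2 Causal quantity of interest

The target is $\mu(t)=\mathbb E[Y_i(t)]$, and the data are $(\mathbf X,\mathbf D,\mathbf W,\mathbf Y)$. The minimax error is
$$R=\inf_{\hat\mu}\ \sup\ \mathbb E|\hat\mu-\mu(t)|.$$
The supremum is over all models satisfying Assumptions 1–3 with given $a$, $B$, covariate distribution, treatment probabilities and exposure level. All of these may depend on $N$. The estimator $\hat\mu=0$ shows that $R\le1$, so $R\to1$ means that the data are useless in the worst case.

Our lower bounds set the outcomes at all other levels to zero. They therefore also apply to every effect $\mu(t)-\mu(t')$.

### 3.3 Overlap among units with enough ties

Let $r_i^c=\Pr(T_i=t\mid\mathbf X,\mathbf W)$ be the network-conditional score. Each upper bound uses one of two conditions:
$$r_i^c\ge N^{-o(1)}\quad\text{uniformly, whenever } z\le\deg_i\le3B, \tag{O1}$$
$$r_i^c\ge e_0^{\deg_i+1}\quad\text{whenever }\deg_i\ge z,\text{ for a fixed }e_0>0. \tag{O2}$$

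Suppose $e(\cdot)\in[e_0,1-e_0]$, and consider levels that specify own treatment together with one of the following.

- *At least $z$ ties.* Both conditions hold for all $z$. Degree serves as a treatment in Toulis et al. (2018).
- *At least $z$ treated neighbors.* (O2) holds, and (O1) holds if $z=o(L)$.
- *Exactly $z$ treated neighbors*, which is Liu's main mapping. (O2) holds.

The last level satisfies (O1) under rare adoption, $e(\cdot)\asymp1/B$, if $z\log B=o(L)$.

## 4 A Degree Weighting Approach and Its Limit

### 4.1 Degree weights

For a function $g$ with $g(k)=0$ for $k<z$, define
$$\hat\mu_g=\frac1N\sum_i\xi_i,\qquad \xi_i=g(\deg_i)\,\frac{\mathbb 1\{T_i=t\}\,Y_i}{r_i^c}, \tag{1}$$
with $\xi_i=0$ when $g(\deg_i)=0$.

**Lemma 1 (Bias and variance).** *Suppose Assumptions 1–3 hold, $N\ge3$, and $r_i^c>0$ whenever $g(\deg_i)\ne0$. For every fixed $q>2$,*
$$|\mathbb E\hat\mu_g-\mu(t)|\le\sup_\lambda\big|\mathbb E\,g(\mathrm{Bin}(M,\lambda/M))-1\big|,\qquad \operatorname{var}(\hat\mu_g)\le\frac{C(B+L)^2\|\xi_1\|_q^2}{N},$$
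*where $\lambda$ ranges over the possible expected degrees.*

### 4.2 Masking

All lower bounds use a scalar sociability $U_i\sim F$ and link probabilities $\alpha U_iU_j$, as in Chung and Lu (2002). Fix a unit, label the rest of its group $1,\dots,M$, and put $\gamma_j=\alpha U_j$. If its own sociability is $u$, its set of neighbors equals $S$ with probability
$$P_S(u)=\prod_{j\in S}u\gamma_j\prod_{j\notin S}(1-u\gamma_j). \tag{2}$$
When $|S|\ge z$, this polynomial is divisible by $u^z$. For a signed measure $\nu$ with $|\nu|\le F$, let
$$\chi=\sum_{|S|\ge z}\frac{(\int P_S\,d\nu)^2}{\int P_S\,dF}\ \le\ \sum_{|S|\ge z}\Big|\int P_S\,d\nu\Big|\ \le\ 1, \tag{3}$$
where $0/0=0$.

**Lemma 2 (Masking).** *If this formation model belongs to the class under study, then*
$$R\ge|\nu(\mathbb R)|\big(1-\sqrt{2N\,\mathbb E\chi}\big),$$
*even when $F$ and $\alpha$ are known. If $\chi=0$ almost surely, two models with $\mu(t)=\pm\nu(\mathbb R)$ give the data the same distribution.*

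### 4.3 The horizon

Define
$$z^*(a,L)=\min_{0<\phi<\pi/2}\Big\{\frac{\pi a}{2\phi}+\frac{L\tan\phi}{2\pi}\Big\}. \tag{4}$$
The minimizer solves $\phi/\cos\phi=\pi\sqrt{a/L}$. Substituting it gives
$$z^*(a,L)=a+\Big(\frac{\sin\phi}{2\phi}+\frac{\pi/2-\phi}{\pi\cos\phi}\Big)\sqrt{aL}. \tag{5}$$
Each term in the bracket decreases from $1/2$ to $1/\pi$ on $(0,\pi/2)$. The bracket therefore falls from $1$ to $2/\pi$ as $a/L$ goes from $0$ to $\infty$.

**Proposition 1 (Horizon for large groups or a single network).** *Fix $K\ge1$ and $\varepsilon>0$. Let $N\to\infty$ with $1\le a\le L^K$, $B=L^{2K+4}$ and $M\ge L^{3K+6}$. Suppose Assumptions 1–3 hold.*

*(a) If $z\le z^*(a,L)-\varepsilon\sqrt{aL}$ and (O1) holds, then for large $N$*
$$R\le\exp\big(-c_0\min\{\sqrt{aL},L\}\big),$$
*and an explicit estimator of the form (1) attains this bound.*

*(b) If $z\ge z^*(a,L)+\varepsilon\sqrt{aL}$, then $R\to1$. This remains true if sociability is scalar, the formation model is known, and all but a vanishing fraction of units have expected degree exactly $a$.*

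The weights in part (a) use no model of tie formation, while part (b) grants the analyst the true one. Modeling the network thus does not move the worst-case horizon. The powers of $L$ are chosen for convenience.

By Section 3.3, the two parts match for "at least $z$ ties" over the whole range of $a$. They match for "at least $z$ treated neighbors" when $a=o(L)$. They match for "exactly $z$ treated neighbors" under rare adoption when $a=o(L/\log^2L)$.

*Remark 1 (Observed attributes).* Suppose that $V_i$ is observed and $r(V_i)=\Pr(T_i=t\mid V_i)$ is known. Weighting by $1/r(V_i)$ is unbiased, and the variance proof of Lemma 1 applies with $\mathbb E|\xi_1|^q\le(\inf r)^{1-q}$. Taking $q$ near 2 gives consistency whenever $\inf r\ge N^{-1+\delta}$ for a fixed $\delta>0$. Under (O1), standard binomial tail estimates show that this covers $z\le(1-\varepsilon)L/\log L$ for fixed $a$. It covers $z\le a+(\sqrt2-\varepsilon)\sqrt{aL}$ for $a\gg L$.

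*Remark 2 (Plug-in scores).* Let $a\gg L$. In the models of part (b), Bernstein's inequality gives $\max_i|\deg_i/U_i-1|\to0$ in probability. Now take $z=\lceil a+\kappa\sqrt{aL}\rceil$ with $2/\pi<\kappa<\sqrt2$, and assume (O1). Weighting by the true score is uniformly consistent, and no feasible estimator is. Uniform consistency of the estimated attributes therefore cannot by itself justify a plug-in theorem. This does not rule out such a theorem for scores bounded away from zero, the case covered by Liu's inference results.

## 5 Extensions

### 5.1 Many groups of bounded size

Let the number of groups grow first, so that only identification is at issue.

**Proposition 2 (Horizon for identification).** *Fix $\theta,\kappa\in(0,1)$. Suppose Assumptions 1–3 hold with $a=\theta M$ and $B=M$.*

*(a) If $z\le\kappa M$ with $\kappa<\sqrt\theta$, and (O2) holds, then $\limsup_{G\to\infty}R\le Ce^{-c_0m}$.*

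*(b) If $z\ge\kappa M$ with $\kappa>\sqrt\theta$, then $\liminf_{m\to\infty}\inf_GR\ge1-\theta/\kappa^2$. The bound comes from pairs of models with identical data distributions.*

The horizon $\sqrt\theta M=\sqrt{aM}$ is the geometric mean of the smallest expected degree and the largest possible degree. Levels between $\theta M$ and $\sqrt\theta M$ are identified up to exponentially small error, although the least sociable units reach them with exponentially small probability.

### 5.2 A single network with bounded expected degrees

Liu's single-network extension keeps link probabilities of order $1/N$. The corresponding class has a constant upper bound on expected degrees.

**Proposition 3 (Horizon under bounded expected degrees).** *Fix $0<a<b$, $B\ge b^2/a$ and $\kappa>0$. Let $G=1$ and $N\to\infty$. Suppose Assumptions 1–3 hold, and restrict the class by $\lambda(V_i)\le b$.*

*(a) If $z\le\kappa L/\log L$ with $\kappa<\sqrt{a/b}$, and (O2) holds, then $R\to0$.*

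*(b) If $z\ge\kappa L/\log L$ with $\kappa>\sqrt{a/b}$, then $R\to1$.*

Table 1 collects the results to first order, under the respective overlap conditions. Its middle column is the range in which the argument of Remark 1 gives consistency.

**Table 1: How many ties an estimable level may need**

| Regime | Attainable with observed attributes | Horizon with latent attributes |
|---|---|---|
| Unlimited groups, $a=\theta M$ | $M$ | $\sqrt{aM}$ |
| One network, $\lambda\in[a,b]$ | $L/\log L$ | $\sqrt{a/b}\,L/\log L$ |
| Proposition 1, $a$ fixed | $L/\log L$ | $\sqrt{aL}$ |
| Proposition 1, $a\gg L$ | $a+\sqrt{2aL}$ | $a+\frac2\pi\sqrt{aL}$ |

## 6 Conclusion

Population effects at levels that poorly connected units rarely reach survive latent confounding of ties up to a sharp horizon. Below it, degree weights can replace the formation model. Above it, a known formation model is not enough, and estimation needs further assumptions such as Liu's selection on observables.

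The results have limitations. They are asymptotic, the weights can be large, and both $a$ and the treatment probabilities must be known. We do not determine the error at the horizon itself, or the horizon when group size is comparable to $\log N$. In the regime of Proposition 1, levels that violate (O1) obey the lower bound, but their horizon may be smaller than $z^*$.

## Appendix A: Proofs

We write $(k)_j=k(k-1)\cdots(k-j+1)$, $\delta_x$ for a point mass, and $\|\nu\|$ for the total variation norm of a measure.

### A.1 Proof of Lemma 1 (bias and variance)

Averaging over treatments gives $\mathbb E\xi_i=\mathbb E[g(\deg_i)Y_i(t)]$. Given unit $i$'s own triple, $\deg_i$ is $\mathrm{Bin}(M,\lambda(V_i)/M)$. This proves the bias bound.

For the variance, write $W_{ij}=\mathbb 1\{\eta_{ij}\le p(V_i,V_j)\}$ with independent uniform variables $\eta_{ij}$. Let
$$\mathcal C_j=\{j\}\cup\{i:\eta_{ij}\le B/M\},\qquad \Delta=\max_j|\mathcal C_j|,\qquad \Sigma=\sum_i\xi_i.$$
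The sum $\Sigma$ is a function of independent inputs, namely the $\eta_{ij}$ and the vectors $(V_j,Y_j(\cdot),D_j)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds its variance by half the sum, over inputs, of $\mathbb E(\Sigma-\Sigma')^2$. Here a prime means that the input has been redrawn.

Redrawing unit $j$ changes $\xi_i$ only for $i\in\mathcal C_j$, and leaves the sets $\mathcal C_i$ unchanged. Hence $(\Sigma-\Sigma')^2\le2\Delta\sum_{i\in\mathcal C_j}(\xi_i^2+\xi_i'^2)$. The expectations sum over $j$ to at most $4\,\mathbb E[\Delta^2\sum_i\xi_i^2]$.

Redrawing $\eta_{ij}$ changes only $\xi_i$ and $\xi_j$, and only if the old or the new value is at most $B/M$. By symmetry, and because $(\xi_i',\xi_j')$ is independent of the old value,
$$\mathbb E(\Sigma-\Sigma')^2\le8\,\mathbb E\big[(\xi_i^2+\xi_j^2)(\mathbb 1\{j\in\mathcal C_i\}+B/M)\big].$$
These terms sum to at most $8\,\mathbb E[(\Delta+B)\sum_i\xi_i^2]$.

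Finally, $\mathbb Ee^{\Delta}\le Ne^{1+2B}$, so every fixed $L^s$ norm of $\Delta$ is $O(B+L)$. Hölder's inequality completes the proof. $\square$

### A.2 Proof of Lemma 2 (masking)

Let $f=d\nu/dF$. For $\vartheta\in\{-1,0,1\}$, take $Y_i(t)\in\{-1,1\}$ with $\mathbb E[Y_i(t)\mid U_i]=\vartheta f(U_i)$. Set the other potential outcomes to zero, and make $(\mathbf X,\mathbf D)$ independent of $(\mathbf U,\mathbf W)$ and the potential outcomes. Then $\mu(t)=\vartheta\nu(\mathbb R)$.

Let $\mathbb Q_\vartheta$ be the law of $(\mathbf X,\mathbf D,\mathbf W)$ together with $\{Y_i(t):\deg_i\ge z\}$. The data are a function of these variables. The law of $(\mathbf X,\mathbf D,\mathbf W)$ does not depend on $\vartheta$, and under $\mathbb Q_0$ the revealed outcomes are independent fair signs.

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. Apply the chain rule. In the $i$th term, use Jensen's inequality to condition further on all other units' attributes and outcomes. This gives
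$$\mathrm{KL}(\mathbb Q_{\pm1}\,\|\,\mathbb Q_0)\le\sum_i\mathbb E\Big[\mathbb 1\{\deg_i\ge z\}\,\mathbb E[f(U_i)\mid\mathbf W,\mathbf U_{-i}]^2\Big].$$
Given $\mathbf U_{-i}$, the neighbor set is $S$ with probability $\int P_S\,dF$. The inner expectation is then $\int P_S\,d\nu/\int P_S\,dF$. So the right side equals $N\,\mathbb E\chi$.

By Pinsker's inequality, the total variation distance $d$ between $\mathbb Q_1$ and $\mathbb Q_{-1}$ is at most $\sqrt{2N\,\mathbb E\chi}$. Integrate $|\hat\mu-\nu(\mathbb R)|+|\hat\mu+\nu(\mathbb R)|\ge2|\nu(\mathbb R)|$ against the minimum of the two laws. One of the two risks is then at least $|\nu(\mathbb R)|(1-d)$. $\square$

### A.3 Proof of Proposition 1(a) (estimation below the horizon)

We may assume $\varepsilon<1/2$. Steps 1–4 construct weights for Poisson degrees and need only $1/2\le a\le L^K$. Put $\Lambda_0=\min\{\sqrt{aL},L\}$. We show that, for large $N$, some $g$ vanishing below $z$ satisfies
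$$|g(k)|\le CL^{K/2}kN^{1/2-\varepsilon/4},\qquad \sup_{x\ge a}|\mathbb E\,g(\mathrm{Poi}(x))-1|\le e^{-c_0\Lambda_0}. \tag{6}$$

**Step 1: parameters.** Increasing $z$ only strengthens this claim, so take $z=\lfloor z^*-\varepsilon\sqrt{aL}\rfloor$. By (5), $\sqrt{aL}/8\le z\le2L^K$ for large $N$.

Let $\ell=(1-\varepsilon/2)L$. Choose $\phi\in(0,\pi/2)$ so that, with $c=\cos\phi$,
$$z=\frac{\ell(\phi+c\sin\phi)}{2\pi c^2}. \tag{7}$$
This is possible because the right side runs continuously from $0$ to $\infty$. Set
$$\tau=\tan\phi,\qquad \sigma=\frac{\sqrt\ell\,\phi}{\pi c},\qquad \Lambda=\frac{\ell\phi}{\pi},\qquad J=\frac{\varepsilon\Lambda}2.$$
Treating $\phi\le\pi/4$ and $\phi>\pi/4$ separately in (7) gives
$$\Lambda\ge\min\{z/2,\ell/4\}\ge c_0\Lambda_0,\qquad \ell/c^2\le2L+8z\le18L^K. \tag{8}$$

Equation (7) says that $z=\pi\sigma^2/(2\phi)+\ell\tau/(2\pi)$. Evaluate (4) at this $\phi$ and use $\tau\le\phi/c=\pi\sigma/\sqrt\ell$:
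$$\varepsilon\sqrt{aL}\le z^*-z\le\frac{\pi(a-\sigma^2)}{2\phi}+\frac{\varepsilon\sigma\sqrt L}{3}.$$
Rearranging,
$$\tfrac23\varepsilon\sqrt{aL}\le(\sqrt a-\sigma)\Big[\frac{\pi(\sqrt a+\sigma)}{2\phi}-\frac{\varepsilon\sqrt L}3\Big].$$
The bracket is positive, since $\pi\sigma/(2\phi)\ge\sqrt\ell/2$. Hence $\sigma<\sqrt a$, and so the bracket is at most $\pi\sqrt a/\phi$. It follows that
$$2\sqrt\ell\,(\sqrt a-\sigma)\ge\varepsilon\Lambda=2J. \tag{9}$$

**Step 2: a generating function.** On the Riemann sphere cut along $[-i/c,i/c]$, use principal branches to define
$$s(u)=\big(1+(cu)^{-2}\big)^{-1/2},\qquad y(u)=(1+u^{-2})^{-1/2},\qquad A(u)=\arctan(\tau s(u)).$$
These functions are even and analytic. Both $s$ and $y$ have positive real part, and $0<\operatorname{Re}A<\pi/2$. Let
$$\Xi_0(u)=\Big(\frac{1-s}{1+s}\Big)^z\exp\Big\{\frac\ell\pi\Big[(1+u^2)A-\frac{\phi u^2}{s}\Big]\Big\},\qquad \Xi(u)=\Xi_0(u)(1+y)^{-J}.$$
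At infinity, $s=1+O(u^{-2})$ and $A=\phi+O(u^{-2})$, so the exponent is bounded. Therefore
$$\Xi(u)=\sum_{j\ge z}d_ju^{-2j}\qquad(|u|>1/c)$$
with real coefficients $d_j$.

Both $\Xi_0$ and $\Xi$ extend continuously to each side of the cut. In particular, $1+u^2$ cancels the logarithmic singularities of $A$ at $\pm i$. At a point $u=iv$ of the cut, $s$ is imaginary, and $\tau|s|<1$ exactly when $|v|<1$. Thus $\operatorname{Re}A=0$ for $|v|<1$, and $\operatorname{Re}A=\pi/2$ for $1<|v|<1/c$. Consequently
$$|\Xi(iv)|\le|\Xi_0(iv)|=\min\{1,e^{\ell(1-v^2)/2}\}\qquad(|v|\le1/c). \tag{10}$$
The maximum principle gives $|\Xi_0|\le1$ everywhere. The Schwarz lemma then gives $|\Xi_0(u)|\le|cu|^{-2}$ for $|u|>1/c$.

**Step 3: the weights and their size.** Define
$$g(k)=\sum_{j=z}^k\frac{d_j(4\ell)^j}{(2j)!}(k)_j,\qquad \Phi(\zeta)=\sum_{j\ge z}\frac{d_j(4\ell\zeta)^j}{(2j)!}.$$
The function $\Phi$ is entire, and $\sum_kg(k)\zeta^k/k!=e^\zeta\Phi(\zeta)$. So $\mathbb E\,g(\mathrm{Poi}(x))=\Phi(x)$. Termwise integration over a large circle gives
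$$\Phi(w^2)=\frac1{2\pi i}\oint e^{2\sqrt\ell\,uw}\,\Xi(u)\frac{du}u=\frac1{2\pi i}\oint\big(\cosh(2\sqrt\ell\,uw)-1\big)\Xi(u)\frac{du}u. \tag{11}$$

Collapse the last contour onto the cut. Use (10), the bound $|\cos x-1|\le|x|e^{|\operatorname{Im}x|}$, and the inequality $2\sqrt\ell\,|v\operatorname{Im}w|\le\ell v^2/2+2(\operatorname{Im}w)^2$. For $\zeta=w^2$ we have $2(\operatorname{Im}w)^2=|\zeta|-\operatorname{Re}\zeta$, so
$$|\Phi(\zeta)|\le\frac{4\sqrt{\ell|\zeta|}}{\pi c}\exp\{\ell/2+|\zeta|-\operatorname{Re}\zeta\}.$$
Apply Cauchy's estimate to $e^\zeta\Phi(\zeta)$ on $|\zeta|=k$, with $k!\le e\sqrt k\,(k/e)^k$. This yields $|g(k)|\le Ck\,e^{\ell/2}\sqrt\ell/c$. By (8), the first half of (6) follows.

**Step 4: the bias.** The restriction of $\Xi_0$ to the right half-plane continues analytically to the unit disc. With $r=\sqrt{1+c^2u^2}$, the continuation is given by
$$\log\Xi_0=-2z\operatorname{arsinh}(cu)+\frac\ell\pi\Big[(1+u^2)A-\frac{\phi ur}{c}\Big],\qquad A(0)=0,\quad A'=\frac{\sin\phi}{r(1+u^2)}.$$
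When we differentiate, the multiples of $1/r$ cancel by (7). What remains is
$$(\log\Xi_0)'=-\frac{2\ell}\pi\Big(\frac{\phi r}c-uA\Big).$$
For $|u|\le1/2$ we have $|r-1|\le c^2|u|^2$ and $|A|\le2\phi|u|$. Hence $|\log\Xi_0+2\sqrt\ell\sigma u|\le2\Lambda|u|^3$. On the same disc, $\log(1+y)$ continues to $\operatorname{arsinh}u-\frac12\log(1+u^2)$, which differs from $u-u^2/2$ by at most $|u|^3$. Therefore
$$\big|\log\Xi(u)+(2\sqrt\ell\sigma+J)u-Ju^2/2\big|\le3\Lambda|u|^3\qquad(|u|\le1/2). \tag{12}$$

Let $w\ge\sqrt a$ be real, and let $\rho=\varepsilon/24$. Since $\Xi(u)=O(u^{-2})$, the first contour in (11) can be opened into the line $\operatorname{Re}u=1$. Using the continuation, move this line to the path formed by the rays $\{iv:|v|\ge\rho\}$ and the left half of the circle $|u|=\rho$. The pole at zero contributes $1$.

On the semicircle, (9) and (12) give
$$\log|e^{2\sqrt\ell uw}\Xi(u)|\le-J|\operatorname{Re}u|+J(\operatorname{Re}u)^2-\frac{J\rho^2}2+3\Lambda\rho^3\le-\frac{\varepsilon\Lambda\rho^2}8.$$
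On the rays, $|1+y|^{-1}$ equals $\sqrt{1-v^2}$ for $|v|<1$ and is at most $1/2$ for $|v|>1$. So $|1+y|^{-J}\le e^{-J\rho^2/2}$ there. By Step 2,
$$\int_{|v|\ge\rho}|\Xi_0(iv)|\frac{dv}{|v|}\le2\log\frac1{c\rho}+1=O(\log L).$$
Thus $|\Phi(w^2)-1|\le C(\log L)e^{-\varepsilon\Lambda\rho^2/8}$, uniformly in $w$. With (8), this proves the second half of (6).

**Step 5: binomial degrees.** Let $\beta=L^{K+2}$ and $\tilde a=(1-1/\beta)a$. By (4), $z^*(\tilde a,L)\ge(1-1/\beta)z^*(a,L)=z^*(a,L)-o(1)$. We may therefore take $g$ from (6) with $(\tilde a,\varepsilon/2)$ in place of $(a,\varepsilon)$.

Consider an infinite sequence of Bernoulli trials with success probability $\lambda/M$, where $a\le\lambda\le B$. Let $M'\sim\mathrm{Poi}((1-1/\beta)M)$ be independent of it. Let $Z_0$, $Z_1$ and $Z_2$ count the successes in the first $M$, $\min(M,M')$ and $M'$ trials. Then $Z_0$ is binomial and $Z_2\sim\mathrm{Poi}((1-1/\beta)\lambda)$. Define
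$$\tilde g(k)=\mathbb 1\{k\le3B\}\,\mathbb E[g(Z_1)\mid Z_0=k].$$
This does not depend on $\lambda$. It vanishes below $z$, because $Z_1\le Z_0$. It is bounded by $N^{1/2-\varepsilon/8+o(1)}$.

We have $g(Z_1)\mathbb 1\{Z_0\le3B\}=g(Z_2)$ unless $M'>M$ or $Z_0>3B$. By Chernoff bounds, that event has probability at most $e^{-M/(2\beta^2)}+e^{-B}\le2e^{-L^3/2}$. Since $Z_1\le Z_2$, the Cauchy–Schwarz inequality and (6) give $|\mathbb E\tilde g(Z_0)-\mathbb Eg(Z_2)|\le1/N$ for large $N$.

By Lemma 1 and (O1), $\hat\mu_{\tilde g}$ has bias at most $e^{-c_0\Lambda_0}+1/N$ and variance at most $N^{-\varepsilon/4+o(1)}$. $\square$

### A.4 Proof of Proposition 1(b) (impossibility above the horizon)

We may assume $\varepsilon\le1$. Put $\beta=L^{K+2}$, so that $B=\beta^2$ and $M\ge\beta^3$. Steps 1–3 construct complex measures $\nu_1$ on $[a,\beta]$ and $\nu_2$ on $\{\zeta\in\mathbb C:a\le|\zeta|\le\beta\}$. They satisfy $\omega:=\|\nu_1\|+\|\nu_2\|\le e^{-c_0\sqrt L}$ and
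$$P(a)=\int P\,d\nu_1+N^{-1/2}\int P(\zeta)\,e^{-(|\zeta|-\operatorname{Re}\zeta)}\,d\nu_2(\zeta) \tag{13}$$
for every polynomial $P$ divisible by $u^z$. Decreasing $z$ only strengthens this claim, so in these steps we take $z=\lceil z^*+\varepsilon\sqrt{aL}\rceil$.

**Step 1: functions on a strip.** Now let $\phi$ be the minimizer in (4), with $c=\cos\phi$ and $\tau=\tan\phi$. From $\phi/c=\pi\sqrt{a/L}$ and $a\ge1$ we obtain
$$\phi\ge L^{-1/2},\qquad 1/c\le\pi\sqrt a,\qquad a/\phi^2\le a+L.$$
Set
$$s=\frac{c\sqrt\varepsilon}4,\qquad A_1=\arctan(s\tau),\qquad a'=\frac{a(1-s^2)}{(1-sA_1/\phi)^2}.$$
Concavity of the arctangent gives $s\phi\le A_1\le s\tau$. Hence $s^2\le sA_1/\phi\le\varepsilon c/16$, and
$$a+\frac{\varepsilon}{16\pi^2}\le a(1+s^2)\le a'\le a\Big(1+\frac{3\varepsilon c}{16}\Big). \tag{14}$$
In particular, $\pi(a'-a)/(2\phi)\le\varepsilon\sqrt{aL}/2$.

On the closed strip $0\le\operatorname{Re}A\le\pi/2$, define
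$$\zeta(A)=\frac{a'}{\phi^2}\,\frac{(\phi\tau-A\tan A)^2}{\tau^2-\tan^2A},\qquad H(A)=\frac{\pi a'}{\phi^2}\,\frac{(\phi\tau-A\tan A)\tan A}{\tau^2-\tan^2A},$$
$$\Theta(A)=\Big(\frac{\tau-\tan A}{\tau+\tan A}\Big)^z\exp\Big\{\frac{LA}\pi+H(A)\Big\}.$$
The singularities at $A=\phi$ and $A=\pi/2$ are removable, so all three functions are analytic on the strip. The only zero of $\Theta$ is at $\phi$, and it has order $z$. Since $\zeta(\phi)=0$, the ratio $P(\zeta(A))/\Theta(A)$ is analytic on the strip.

At $A_1$ we have $\zeta(A_1)=a$ and
$$H(A_1)=\frac{\pi a's(\phi-sA_1)}{\phi^2(1-s^2)}\le\frac{\pi a's}\phi.$$
Using also $\log\frac{1-s}{1+s}\le-2s$ and $A_1\le s\tau$, we find
$$\log\Theta(A_1)\le-2s\Big(z-\frac{L\tau}{2\pi}-\frac{\pi a'}{2\phi}\Big)\le-s\varepsilon\sqrt{aL}=-\frac{\varepsilon^{3/2}L\phi}{4\pi}\le-\frac{\varepsilon^{3/2}\sqrt L}{4\pi}. \tag{15}$$

**Step 2: boundary values.** Consider the rectangle cut from the strip by $|\operatorname{Im}A|\le\sqrt L$.

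*Left side.* Here $A=iv$ and $\tan A=ih$ with $h=\tanh v$. Then $H$ is imaginary, $|\Theta|=1$, and
$$\zeta=\frac{a'}{\phi^2}\,\frac{(\phi\tau+vh)^2}{\tau^2+h^2}\ge a'.$$
The inequality uses $\tau\ge\phi$ and $vh\ge h^2$.

*Right side.* Here $A=\pi/2+iv$ and $\tan A=ih$ with $h=\coth v$. The point $v=0$ follows by continuity. We have
$$\zeta=\frac{a'}{\phi^2}\,\frac{(\phi\tau+vh-i\pi h/2)^2}{\tau^2+h^2},\qquad |\zeta|-\operatorname{Re}\zeta=\frac{\pi^2a'h^2}{2\phi^2(\tau^2+h^2)}=\operatorname{Re}H.$$
Thus $|\Theta|=N^{1/2}e^{|\zeta|-\operatorname{Re}\zeta}$. Also $|\zeta|\ge a'$, because $vh\ge0$ and $\pi/2\ge\phi$.

*Horizontal sides.* By conjugation it suffices to treat $A=x+i\sqrt L$ with $0\le x\le\pi/2$. Here $\tan A=i+O(e^{-2\sqrt L})$, while $a'$, $1/\phi$, $\tau$ and $z$ are bounded by powers of $L$. Up to additive errors $o(1)$,
$$\zeta=\frac{a'c^2}{\phi^2}(\phi\tau+\sqrt L-ix)^2,\qquad \operatorname{Re}H=\frac{\pi a'c^2x}{\phi^2},$$
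and the first factor of $\Theta$ has modulus 1. Since $2x^2\le\pi x$, we get $|\Theta|\ge\frac12e^{|\zeta|-\operatorname{Re}\zeta}$ for large $N$. By (14), we also have $|\zeta|\ge a'-o(1)\ge a$.

On all four sides, these formulas and the Cauchy–Schwarz inequality give $|\zeta|\le CLa'/\phi^2\le\beta$ for large $N$.

**Step 3: the representation.** On the positively oriented boundary of the rectangle, let
$$d\varpi=\frac{\Theta(A_1)\,e^{(A-A_1)^2}}{2\pi i\,\Theta(A)\,(A-A_1)}\,dA.$$
Cauchy's formula gives $P(a)=\int P(\zeta(A))\,d\varpi$. Let $\nu_1$ be the image under $\zeta$ of $\varpi$ on the left side. Let $\nu_2$ be the image of $N^{1/2}e^{|\zeta|-\operatorname{Re}\zeta}\,d\varpi$ on the other three sides. Then (13) holds.

The factor $e^{(A-A_1)^2}$ is bounded on the rectangle and is $O(1/N)$ on its horizontal sides. The perimeter is $O(\sqrt L)$. The point $A_1=\arctan(\sqrt\varepsilon\sin\phi/4)$ is at distance at least $c_0/\sqrt L$ from the boundary. Step 2 therefore gives $\omega\le CL\,\Theta(A_1)$, and (15) gives the claimed bound on $\omega$.

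**Step 4: the network.** Let $\bar\nu_2$ be the image of $|\nu_2|$ under $\zeta\mapsto|\zeta|$. Take
$$F=\frac{\delta_a+|\nu_1|+\bar\nu_2}{1+\omega},\qquad \nu=\frac{\delta_a-\operatorname{Re}\nu_1}{1+\omega},\qquad \alpha=\frac1{M\int u\,dF}.$$
Then $|\nu|\le F$ and $\nu(\mathbb R)\to1$. A unit with sociability $u\in[a,\beta]$ has expected degree $u$. Link probabilities are at most $\beta^2/M=B/M\le1$, so Assumption 1 holds.

Call the other $M$ units of a group *typical* if at most $M/\beta^2$ of them have $U_j\ne a$. By a binomial tail bound, this fails with probability at most $(e\omega\beta^2)^{M/\beta^2}\le N^{-2}$ for large $N$. When they are typical, $\sum_j\gamma_j\le1+1/\beta$. In all cases $\gamma_j\le\beta^{-2}$.

For complex $x$ with $|x|<1$, the identity $|1-x|^2=(1-|x|)^2+2(|x|-\operatorname{Re}x)$ implies
$$|1-x|\le(1-|x|)\exp\Big\{\frac{|x|-\operatorname{Re}x}{(1-|x|)^2}\Big\}.$$
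Apply this to the factors of (2). In the typical case, for $|\zeta|\le\beta$,
$$|P_S(\zeta)|\le P_S(|\zeta|)\exp\Big\{\frac{1+1/\beta}{(1-1/\beta)^2}(|\zeta|-\operatorname{Re}\zeta)\Big\}\le CP_S(|\zeta|)\,e^{|\zeta|-\operatorname{Re}\zeta}.$$
Taking real parts in (13) now gives, for $|S|\ge z$,
$$\Big|\int P_S\,d\nu\Big|\le CN^{-1/2}\int P_S\,d\bar\nu_2.$$
Since $\bar\nu_2\le(1+\omega)F$ and $\sum_SP_S=1$, we obtain $\chi\le C\omega/N$ in the typical case. Hence $N\,\mathbb E\chi\le C\omega+1/N\to0$. Lemma 2 gives $R\to1$. $\square$

### A.5 Incomplete polynomials

Let $\Pi_n(\kappa)$ be the real span of $\{x^k:\kappa n\le k\le n\}$. We use the following theorem of Lorentz (1977). If $0<\theta<\kappa^2<1$, then
$$\epsilon_n:=\sup\Big\{\max_{[0,\theta]}|P|:\ P\in\Pi_n(\kappa),\ \max_{[0,1]}|P|\le1\Big\}\to0.$$
Part (b) of the next lemma is its dual form. Part (a) is a quantitative version of the known converse (Saff and Varga, 1979; von Golitschek, 1980), which we prove by a standard Müntz contour integral.

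**Lemma 3.** *Fix $\theta,\kappa\in(0,1)$, and let $n$ be large.*

*(a) If $\kappa^2<\theta$, some $P\in\Pi_n(\kappa)$ has $\max_{[\theta,1]}|P-1|\le Ce^{-c_0n}$.*

*(b) If $\kappa^2>\theta$, there are signed measures $\nu_n$ on $[\theta,1]$ with $\|\nu_n\|\to0$ and $P(\theta)=\int P\,d\nu_n$ for all $P\in\Pi_n(\kappa)$.*

*Proof.* (a) Let $k_0=\lceil\kappa n\rceil$ and $\gamma=\eta n$, with $\eta>0$ fixed and small. Put
$$Q(s)=\frac n{n-s}\prod_{k=k_0}^{n-1}\frac{k(k+2\gamma+s)}{(k+2\gamma)(k-s)}.$$
For $0<x\le1$, close the contour to the right. Since $Q(0)=1$, this gives
$$\frac1{2\pi i}\int_{\operatorname{Re}s=-\gamma}x^sQ(s)\frac{ds}s=P(x)-1$$
for some $P\in\Pi_n(\kappa)$. On the line of integration, $|k+2\gamma+s|=|k-s|$ and $|n-s|\ge|s|$. For $\theta\le x\le1$ we therefore have
$$|P(x)-1|\le\frac{\theta^{-\gamma}}{2\eta}\prod_{k=k_0}^{n-1}\frac k{k+2\gamma}\le\frac1{2\eta}\Big[\frac{(k_0+2\gamma)^2}{\theta(n+2\gamma)^2}\Big]^{\gamma}.$$
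The bracket tends to a limit below one if $\eta$ is small enough.

(b) Once $\epsilon_n<1$, each $P\in\Pi_n(\kappa)$ attains its maximum modulus over $[0,1]$ in $[\theta,1]$. So $P\mapsto P(\theta)$ has norm at most $\epsilon_n$ on this subspace of $C[\theta,1]$. Apply the Hahn–Banach and Riesz representation theorems. $\square$

### A.6 Proof of Proposition 2 (horizon for identification)

(a) Take $P=\sum_jd_jx^j$ from Lemma 3(a) with $n=M$, and set $g(k)=\sum_jd_j(k)_j/(M)_j$. Then $g$ vanishes below $z$, and $\mathbb E\,g(\mathrm{Bin}(M,x))=P(x)$. By Lemma 1, the bias is at most $Ce^{-c_0m}$. For fixed $m$, (O2) makes $\xi_i$ bounded, so the variance vanishes as $G\to\infty$. Small values of $m$ are absorbed into $C$.

(b) Choose $u_0\in(\theta,\kappa^2)$, and put $\eta=1-\theta/u_0$. Take $\nu_M$ from Lemma 3(b), with $u_0$ in place of $\theta$. Let $\alpha=1$ and
$$F=(1-\eta)\delta_1+\eta\,\frac{\delta_{u_0}+|\nu_M|}{1+\|\nu_M\|},\qquad \nu=\eta\,\frac{\delta_{u_0}-\nu_M}{1+\|\nu_M\|}.$$
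Every expected degree is at least $Mu_0(1-\eta)=\theta M$. For $|S|\ge z$ we have $P_S\in\Pi_M(\kappa)$, so $\chi=0$. Lemma 2 gives $R\ge\nu(\mathbb R)$ for all $G$, and $\nu(\mathbb R)\to\eta$ as $m\to\infty$. Finally let $u_0\uparrow\kappa^2$. $\square$

### A.7 Proof of Proposition 3 (bounded expected degrees)

If $n\sim xL/\log L$ for a fixed $x>0$, then $n!=N^{x+o(1)}$ and $C^n=N^{o(1)}$.

(a) Choose $\delta\in(0,1)$ and $\kappa'$ with $\kappa/(1-\delta)<\kappa'<\sqrt{a/b}$. Let $n=\lfloor(1-\delta)L/\log L\rfloor$. Take $P=\sum_jd_jx^j\in\Pi_n(\kappa')$ from Lemma 3(a), with $\theta=a/b$. A polynomial of degree $n$ that is bounded by 2 on a fixed interval has coefficients at most $C^n$, as its Chebyshev expansion shows. Set
$$g(k)=\sum_jd_j\Big(\frac Mb\Big)^j\frac{(k)_j}{(M)_j}.$$
For large $N$ this vanishes below $z$. Moreover $\mathbb E\,g(\mathrm{Bin}(M,\lambda/M))=P(\lambda/b)$, so the bias tends to zero.

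For the variance, note that $M^j/(M)_j\le2$ for $j\le n$ and large $N$, and that $\Pr(\deg_i=k)\le b^k/k!$. With $x=b\,e_0^{1-q}$, condition (O2) gives
$$\mathbb E|\xi_i|^q\le C^n\max_{j\le n}\sum_{k\ge j}\frac{(k)_j^q\,x^k}{k!}\le C^n\max_{j\le n}\,(j!)^{q-1}\sum_{k\ge j}\frac{(2^{q-1}x)^k}{(k-j)!}\le C^n(n!)^{q-1}.$$
The middle step uses $(k)_j\le2^kj!$. Choose $q>2$ with $2(1-\delta)(q-1)/q<1$. By Lemma 1, the variance tends to zero.

(b) Choose $\delta>0$ and $\kappa'<1$ with $\sqrt{a/b}<\kappa'<\kappa/(1+\delta)$. Let $n=\lceil(1+\delta)L/\log L\rceil$, so that $z\ge\kappa'n$ for large $N$. Take $\nu_n$ from Lemma 3(b), with parameters $a/b$ and $\kappa'$, and rescale it to $[a,b]$. Put
$$F=\frac{\delta_a+|\nu_n|}{1+\|\nu_n\|},\qquad \nu=\frac{\delta_a-\nu_n}{1+\|\nu_n\|},\qquad \alpha=\frac1{M\int u\,dF}.$$
Expected degrees lie in $[a,b]$, link probabilities are at most $b^2/(aM)$, and $\nu(\mathbb R)\to1$.

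For $|S|\ge z$, the measure $\nu$ annihilates every monomial of $P_S$ of degree at most $n$. Summed over $S$, the absolute values of the coefficients of $u^k$ are at most the coefficient of $u^k$ in $\prod_j(1+2\gamma_ju)$. Since $\sum_j\gamma_j\le b/a$, that coefficient is at most $(2b/a)^k/k!$. By (3),
$$\chi\le\sum_{k>n}\frac{(2b^2/a)^k}{k!}=N^{-1-\delta+o(1)}.$$
Lemma 2 gives $R\to1$. $\square$
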